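# The Conjugate-Maximization Algorithm: A Sharp Stability Threshold for Self-Tuned Bernstein Penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask what the conjugate-maximization (CM) algorithm estimates when it re-estimates the tuning parameters of a Bernstein penalty. We show that its fitted values always converge to a least squares refit. We then determine, up to constants, how large the initial weight must be for this refit to be reliable. For an $s$-sparse signal and a design within $\delta$ of orthogonal on sparse vectors, the critical value is the noise level times $1+\delta\log s$, for every Bernstein penalty and every sparsity parameter. Above this level all iterates keep an error bound of lasso type. Below it the algorithm can lose its penalty and end arbitrarily close to least squares on all the variables. Finally, we show that under Gaussian errors CM attains the oracle rate without an irrepresentable condition.

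## 1. Introduction

Penalized least squares is a standard tool for selecting variables in high dimensions. The lasso (Tibshirani, 1996) is accurate once its tuning parameter is a constant multiple of the noise level (Bickel et al., 2009), but it shrinks large coefficients. Concave penalties reduce this bias (Fan and Li, 2001). They are commonly fitted by the local linear approximation (LLA), a sequence of weighted lasso problems (Zou and Li, 2008; Candès et al., 2008).

The statistical behavior of LLA is well understood (T. Zhang, 2010; Fan et al., 2014). In particular, Fan et al. (2018) showed that its error contracts geometrically to the oracle rate when the penalty is flat enough at the true coefficients. These analyses use the fact that LLA has no memory: each weight depends on the last iterate alone, so a variable that leaves the model gets its full penalty back.

Z. Zhang (2013) unified many concave penalties as Bernstein functions and represented them as concave conjugates of $\varphi$-divergences. This led to the CM algorithm, which extends a method of Zhang and Tu (2012). Its advertised advantage is that it estimates one tuning parameter per variable along with the coefficients. As a consequence, its weights multiply over the iterations and never recover. The available theory gives monotonicity of the objective and stationarity of limit points. However, that objective has its infimum where all the tuning parameters vanish. It is therefore natural to ask whether anything prevents CM from tuning its penalty away.

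In this paper we answer this question. Let $\tau$ bound the correlations between the predictors and the noise. We prove that the worst-case threshold for the initial weight is

$$\lambda\asymp\tau\,(1+\delta\log s).$$

Above it, the error of every iterate is $O(\lambda\sqrt s)$. Below it, the limiting error can be of order $\tau\sqrt p$, where the number $p$ of variables is arbitrarily large. This can happen on data for which the first iterate, the lasso, is accurate. Neither half of the result depends on the choice of Bernstein function.

The memory also has a benefit. Under Gaussian errors and the usual choice of $\lambda$, CM reaches the oracle rate for strong signals in $O(\log\log p)$ iterations. Unlike the LLA theory, this result needs neither flatness of the penalty nor an upper limit on its concavity. It also avoids the factor $\log p$ per false positive in the refitting bounds of Belloni and Chernozhukov (2013).

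Several of our tools are classical. The logarithm comes from the chaining argument of the Rademacher–Menshov theorem, and our bad design uses the Hilbert kernel that shows that theorem to be sharp (Kashin and Saakyan, 1989). Revealing Gaussian randomness along an iteration is familiar from Bolthausen (2014). The main new steps are a variation bound for CM that is uniform over the Bernstein class, and a fixed-point argument that makes CM release the variables on a prescribed schedule.

Section 2 describes the algorithm and its limit. Section 3 gives the threshold, Section 4 treats Gaussian errors, and Section 5 concludes. All proofs are in the appendix.

## 2. The CM Algorithm with Bernstein Penalties

Consider the model $y=Xb^*+\varepsilon$. The columns $x_1,\dots,x_p$ of $X$ have unit length, and $b^*$ has at most $s\ge1$ nonzero entries. We write $\|\cdot\|$ for the Euclidean and operator norms, and $P_B$ for the projection onto the span of the columns in $B$.

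Throughout, $\Phi$ is a Bernstein function with $\Phi(0)=0$, $\Phi'(0)=1$ and $\Phi'(\infty)=0$. Examples are the LOG, EXP, LFR and KEP penalties

$$\log(1+t),\qquad 1-e^{-t},\qquad \frac{2t}{t+2},\qquad \sqrt{1+2t}-1 .$$

Fix a sparsity parameter $\alpha>0$ and an initial weight $\lambda>0$. After its tuning parameters are eliminated, the CM algorithm (Z. Zhang, 2013, Section 6) starts from $w^0=(\lambda,\dots,\lambda)$ and iterates

$$b^k\in\arg\min_b\Big\{L_k(b)\triangleq\tfrac12\|y-Xb\|^2+\sum_jw^k_j|b_j|\Big\},\qquad w_j^{k+1}=w_j^k\,\Phi'(\alpha|b_j^k|).\tag{1}$$

LLA would use $w_j^{k+1}=\lambda\Phi'(\alpha|b^k_j|)$ instead.

Put $\psi(t)=-\log\Phi'(\alpha t)$. Since $\Phi'$ is the Laplace transform of a probability distribution, it is log-convex. Thus $\psi$ is continuous, concave and strictly increasing, with $\psi(0)=0$. These are the only properties of the penalty that we use.

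**Proposition 1.** *For any data, let $A=\{j: w_j^k\to0\}$. Then $b^k_j\to0$ for $j\notin A$, and $Xb^k\to P_Ay$. If $X_A$ has full column rank, $b^k$ converges to the least squares estimate $\hat b$ on $A$. If $X^TX=I$, then $\hat b$ is the hard thresholding of $X^Ty$ at $\lambda$.*

So the penalty affects the limiting fit only through the set $A$. The question is whether $A$ stays small.

## 3. The Stability Threshold

We use the sparse Riesz condition of Zhang and Huang (2008). We say that $X$ satisfies $\mathrm{SRC}(m,\delta)$ if the eigenvalues of $X_B^TX_B$ lie in $[(1+\delta)^{-1},1+\delta]$ whenever $|B|\le m$. Fix $K\ge2$, let $0<\delta\le K-1$, and define

$$\ell=1+\delta\log s .$$

The constants in this section depend only on $K$.

### 3.1 Stability above the Threshold

**Theorem 2.** *There is a constant $C$ with the following property. Suppose that $X$ satisfies $\mathrm{SRC}(Cs\ell^2,\delta)$ and*

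$$\lambda\ge C\ell\,\|X^T\varepsilon\|_\infty .$$

*Then, for every $\Phi$ and $\alpha$, the CM iterates are unique and converge. At most $Cs\ell^2$ variables are ever nonzero, and*

$$\sup_k\|b^k-b^*\|\le C\lambda\sqrt s .$$

### 3.2 Collapse below the Threshold

**Theorem 3.** *There is a constant $c>0$ with the following property. Let $\Phi$, $\alpha$, $\delta$, $p>s$, $\tau>0$ and $\zeta>0$ be arbitrary, and suppose that*

$$\lambda\le c\,\ell\,\tau .$$

*Then there are a $p\times p$ design satisfying $\mathrm{SRC}(p,\delta)$, an $s$-sparse $b^*$, and an error vector with $\|X^T\varepsilon\|_\infty\le\tau$, for which:*

*(a) every weight is eventually at most $\zeta$, and $\|\hat b-X^{-1}y\|\le\zeta$;*

*(b) $\|\hat b-b^*\|\ge\tau\sqrt p/5$;*

*(c) $\hat b$ has at least $p/2$ nonzero entries if $p\ge s\ell^2$.*

**Remark 1.** Fix any ratio $\lambda/\tau\ge2$ and any $\delta>0$. For large $s$, Theorem 3 applies. The whole design is then well conditioned, so the lasso $b^0$ has error $O(\lambda\sqrt s)$. Continuing the iteration makes the error larger by a factor that is unbounded in $p$. Hence no fixed multiple of the noise level is safe for CM, and taking $\alpha$ small does not help.

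**Remark 2.** The idea of the construction is a chain reaction. A variable enters at correlation $\lambda$ with a tiny coefficient. While earlier variables are being released from their penalties, its correlation with the residual falls, and its weight falls with it. Eventually its own noise is enough to release it, and this drives later variables in turn. The signal only starts the chain.

## 4. Oracle Rates under Gaussian Errors

For random errors the logarithm multiplies the standard deviation rather than the maximal correlation. It also decreases if we stop the algorithm. For a horizon $T\in\{1,2,\dots,\infty\}$, put $\ell_T=1+\delta\log\min(s,T)$.

**Theorem 4.** *Let $\varepsilon\sim N(0,\sigma^2I)$, $t>0$, and*

$$\lambda\ge\sigma\max\Big\{2\sqrt{2(t+\log 2p)},\;C\ell_T\Big\}.$$

*Each of the following holds with probability at least $1-2e^{-t}$.*

*(a) Let $m=Cs\ell_T^2$, where $C=C(K)$, and assume $\mathrm{SRC}(m,\delta)$. Then the iterates with $k<T$ are unique, involve at most $m$ variables in total, and satisfy $\|b^k-b^*\|\le C\lambda\sqrt s$.*

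*(b) Suppose that $\Phi'(\alpha\lambda)\le\theta<1$. With $C=C(K,\theta)$, put*

$$q=\frac{1+\theta}2,\quad M=1+\frac{2K}{1-\theta},\quad \omega^2=\sum_{|b_j^*|<M\lambda}|b_j^*|^2,\quad m=C\Big(s+\frac{\ell_T^2\omega^2}{\lambda^2}\Big),$$

*and assume $\mathrm{SRC}(m,\delta)$. Then the iterates with $k<T$ are unique, involve at most $m$ variables in total, and satisfy*

$$\|b^k-b^*\|\le C\big(q^k\lambda\sqrt s+\omega+\sigma\sqrt{s+t}\,\big).$$

Take $\lambda$ to be a large constant times $\sigma\sqrt{\log p}$. Then the horizon $T=\lceil\exp\sqrt{\log p}\,\rceil$ is allowed for every $s$. If all nonzero coefficients are at least $M\lambda$ in magnitude, then $\omega=0$ and the design condition has order $O(s)$. After $O(\log\log p)$ iterations the error is $O(\sigma\sqrt{s+t})$, the rate of least squares on the true support.

**Remark 3.** LLA with the same parameters does not satisfy such a bound. Take an orthonormal design, no noise, and $s$ coefficients equal to $M\lambda$. Every LLA iterate has bias at least $\lambda\Phi'(\alpha M\lambda)\ge\lambda\Phi'(\alpha\lambda)^M$ in each of them. For fixed $\Phi$ and $\alpha\lambda$, its error therefore remains of order $\lambda\sqrt s$.

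## 5. Conclusion

We have shown that the self-tuning in CM removes the bias of a Bernstein penalty, and that its worst-case price is a factor of order $1+\delta\log s$ in the initial weight. The design in Theorem 3 is tuned to the error vector and to the algorithm, so that theorem does not say that collapse is likely under random errors. We have not determined whether the condition $\lambda\ge C\sigma\ell$ is necessary under Gaussian errors when the algorithm is never stopped.

## Appendix A. Two Lemmas on Variation

Write $r^k=y-Xb^k$ and $V_k=L_k(b^k)$. The optimality conditions in (1) are

$$|x_j^Tr^k|\le w_j^k,\qquad b_j^k\,x_j^Tr^k=w_j^k|b_j^k| .\tag{2}$$

They imply $L_l(b)\ge V_l+\frac12\|X(b-b^l)\|^2$ for all $b$. Since the weights decrease,

$$\tfrac12\|r^k-r^l\|^2\le L_l(b^k)-V_l\le V_k-V_l\qquad(k\le l).\tag{3}$$

For a sequence of vectors, let $\operatorname{var}(v)^2$ be the supremum of $\sum_i\|v^{k_{i+1}}-v^{k_i}\|^2$ over increasing finite sequences of indices.

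**Lemma 5.** *Let the eigenvalues of $X^TX$ lie in $[1/K,K]$, and run (1) from any $w^0\in(0,\lambda]^p$. Let $b^\circ$ have support $S$, with $|b_j^\circ|\ge\lambda$ on $S$. Let $D$ be the length of the projection of $y-Xb^\circ$ onto the column space of $X$. Put $h^k=b^k-b^\circ$ and $R=D+\|w_S^0\|$. Then:*

*(a) $\|h^k\|\le K(D+\|w^k_S\|)\le KR$.*

*(b) $\operatorname{var}(b)\le CR$, where $C=C(K)$.*

*(c) If $\Phi'(\alpha\lambda)\le\theta$ and $|b_j^\circ|\ge M\lambda$ on $S$, then $\|w_S^k\|\le q^k\|w_S^0\|+D$, with $q,M$ as in Theorem 4.*

**Proof.** (a) By (2), $h_j^k\,x_j^Tr^k\ge0$ for $j\notin S$. Hence

$$\|Xh^k\|^2=\langle Xh^k,y-Xb^\circ\rangle-\langle h^k,X^Tr^k\rangle\le D\|Xh^k\|+\|w_S^k\|\,\|h^k\| .$$

Since $\|h^k\|\le\sqrt K\|Xh^k\|$, this proves (a). It also gives $\|X^Tr^k\|\le CR$.

(b) Let $J=\lceil1/\psi(\lambda)\rceil$. By (a), any single increment has length at most $2KR$. It therefore suffices to bound the variation separately on $k<J$ and on $k\ge J$.

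*The range $k<J$.* Concavity gives $\psi(t)\le\psi(\lambda)\max(1,t/\lambda)$. Together with (2), this yields, for $j\notin S$,

$$w_j^k-w_j^{k+1}\le w_j^k\psi(|b_j^k|)\le\psi(\lambda)\big(|x_j^Tr^k|+|h_j^k|\big).$$

We have $(J-1)\psi(\lambda)<1$, and the weights on $S$ move by at most $\|w_S^0\|$. So $\|w^0-w^{J-1}\|\le CR$. Next, (2) implies

$$\|X(b^k-b^l)\|^2\le\langle w^k-w^l,\,|b^l|-|b^k|\rangle,$$

whence $\|b^k-b^l\|\le K\|w^k-w^l\|$. Each weight is monotone, so the variation on this range is at most $K\|w^0-w^{J-1}\|\le CR$.

*The range $k\ge J$.* Put $U_k=V_k-L_k(b^\circ)$. Then

$$0\ge U_k\ge-D\|Xh^k\|-\|w_S^k\|\|h^k\|\ge-CR^2 .$$

Define the shortfall $f^k_j=(|b_j^\circ|-|b_j^k|)_+$. It vanishes off $S$ and is at most $\min(|h_j^k|,|b_j^\circ|)$. The first inequality in (3) gives

$$\tfrac12\|X(b^k-b^l)\|^2\le U_k-U_l+\langle w^k-w^l,f^k\rangle .$$

The terms in $U$ telescope. It remains to prove, for $J\le k_1<k_2<\cdots$, that

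$$\sum_i\langle w^{k_i}-w^{k_{i+1}},f^{k_i}\rangle\le CR^2.\tag{4}$$

For $j\in S$, let $n_j$ be the least $n\ge1$ for which the average of $f_j^k$ over $k<nJ$ exceeds $|b_j^\circ|/2$. Set $n_j=\infty$ if there is none. Put $g_j=J\psi(|b_j^\circ|)\ge1$. Concavity and monotonicity give

$$\frac{g_j}J\Big(1-\frac{f_j^k}{|b_j^\circ|}\Big)\le\psi(|b_j^k|)\le\frac{g_j}J\Big(1+\frac{|h_j^k|}{|b_j^\circ|}\Big).\tag{5}$$

The left inequality implies

$$w_j^{nJ}\le w_j^0\,e^{-ng_j/2}\qquad(0\le n<n_j).\tag{6}$$

Call the decrement $w_j^k-w_j^{k+1}$ *early* if $k<n_jJ$, and *late* otherwise. Let $nJ\le k<(n+1)J$ with $1\le n<n_j$. By (5), (6), $w_j^0\le|b_j^\circ|$ and $ge^{-g/2}\le1$,

$$w_j^k-w_j^{k+1}\le J^{-1}e^{-(n-1)/2}\big(w_j^0+|h_j^k|\big).$$

Thus the lengths of the vectors of early decrements, summed over $k\ge J$, total at most $CR$. Since $\|f^k\|\le KR$, their contribution to (4) is at most $CR^2$.

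By (6), the late decrements of coordinate $j$ total at most $w_j^0e^{-(n_j-1)/2}$. Any average of the $f^k$ has length at most $KR$, so $\sum_{j:\,n_j=n}|b_j^\circ|^2\le4K^2R^2$. By Cauchy–Schwarz, the late contribution to (4) is at most

$$\sum_{n\ge1}e^{-(n-1)/2}\sum_{j:\,n_j=n}w_j^0|b_j^\circ|\le CR^2 .$$

This proves (4).

(c) Let $j\in S$. If $|b_j^k|\ge\lambda$, then $w_j^{k+1}\le\theta w_j^k$. Otherwise $w_j^{k+1}\le\lambda\le|h_j^k|/(M-1)$. By (a),

$$\|w_S^{k+1}\|\le\theta\|w_S^k\|+\frac{K}{M-1}\big(D+\|w_S^k\|\big)=q\|w_S^k\|+(1-q)D .$$

Iterating gives (c). ∎

The next lemma is a form of the Rademacher–Menshov inequality.

**Lemma 6.** *Let $v^k$, $0\le k<T$, satisfy $\|v^k\|\le R$ and $\operatorname{var}(v)\le R$. For $u>0$, the number of coordinates $j$ with $|v_j^k|\ge u$ for some $k$ is at most*

$$C(R/u)^2\log^2\big(2+\min(R/u,T)\big),$$

*where $C$ is absolute.*

**Proof.** Assume $R\ge u$. Let $\mathcal N_0=\{0\}$. For $i\ge1$, let $\mathcal N_i$ be a maximal subset of the $v^k$ with mutual distances above $2^{-i}R$. Listing its points in time order shows that $|\mathcal N_i|\le2\cdot4^i$.

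Let $n\ge1$ be least such that $2^{-n}R\le u/2$ or $4^n\ge T$. In the second case, replace $\mathcal N_n$ by the set of all the $v^k$. Join each point of $\mathcal N_i$ to a nearest point of $\mathcal N_{i-1}$, for $1\le i\le n$. On each level, the squared lengths of these edges sum to at most $8R^2$.

Every $v^k$ is within $u/2$ of a sum of $n$ edge vectors, one per level. So each counted coordinate satisfies $u^2/4\le n\sum_{\text{edges }z}z_j^2$. Summing over $j$ bounds the count by $32n^2R^2/u^2$. ∎

## Appendix B. The Proof of Proposition 1

The values $V_k$ decrease and are nonnegative. By (3), $r^k$ converges to some $r$. For $j\notin A$, the series $\sum_k\psi(|b_j^k|)$ converges, so $b_j^k\to0$. Hence $y-r$ lies in the span of $X_A$. By (2), $X_A^Tr=0$. Thus $y-r=P_Ay$, and full column rank gives convergence of $b^k$.

If $X^TX=I$, then $|b_j^k|=(|x_j^Ty|-w_j^k)_+$. This is always zero when $|x_j^Ty|\le\lambda$. Otherwise it is bounded away from zero, so $w_j^k\to0$. ∎

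## Appendix C. The Proof of Theorems 2 and 4

We treat the statements together and write $\ell$ for $\ell_T$. For Theorem 2, put $T=\infty$, $t=0$ and $\nu=\|X^T\varepsilon\|_\infty$. For Theorem 4, put $\nu=\sigma$. There are two cases.

- *Case I* (Theorems 2 and 4(a)): take $M=1$ and $N_0=s\ell^2$.
- *Case II* (Theorem 4(b)): take $M$ as stated there and $N_0=s+\ell^2\omega^2/\lambda^2$.

In both cases, $b^\circ$ retains the entries of $b^*$ of magnitude at least $M\lambda$, and $\omega=\|b^*-b^\circ\|\le M\lambda\sqrt s$.

Let $N=\lceil C_1N_0\rceil$, where $C_1\ge2$ will be chosen later. By taking the constant in the theorems large, we may assume $\mathrm{SRC}(N,\delta)$ and $\lambda^2\ge2C_1\ell^2\nu^2$. Until $C_1$ is chosen, no constant $C$ depends on it.

**Step 1: restricted runs.** Let $B\supseteq\operatorname{supp}b^*$ with $|B|\le N$, and run CM using only the columns in $B$. Put $b^{-1}=b^\circ$. We interpolate this run by proximal gradient steps. Set $z^{k,0}=b^{k-1}$ and

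$$z_j^{k,i+1}=\operatorname{soft}\Big(z_j^{k,i}+K^{-1}x_j^T(y-Xz^{k,i}),\;w_j^k/K\Big)\qquad(j\in B),$$

with zeros off $B$. Here $\operatorname{soft}(x,a)=\operatorname{sgn}(x)(|x|-a)_+$. This map is a contraction with fixed point $b^k$, and

$$\|z^{k,i}-b^k\|\le(1-K^{-2})^i\,\|b^{k-1}-b^k\| .\tag{7}$$

Set $z^{k,\infty}=b^k$, and well-order the pairs $(k,i)$, $k<T$, lexicographically. We call this family the *array of $B$*. It depends on $\varepsilon$ only through $P_B\varepsilon$.

Say that $j\notin B$ is *exposed* at $(k,i)$ if

$$|x_j^TX(b^*-z^{k,i})|\ge\lambda/2 .$$

Start from $B=\operatorname{supp}b^*$. Find the first pair at which some variable is exposed, add the smallest such variable to $B$, and recompute the array. Stop when nothing is exposed or when $|B|=N$. From now on $B$ denotes the final set, and $b^k$ its restricted run.

**Step 2: the noise.** We work on the event

$$\|X^T\varepsilon\|_\infty\le\lambda/2,\qquad\|P_B\varepsilon\|^2\le C\nu^2(N+t).\tag{8}$$

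In Theorem 2 this event holds, because $\|P_B\varepsilon\|^2\le K\|X_B^T\varepsilon\|^2$.

In Theorem 4 the first inequality fails with probability at most $e^{-t}$, by a union bound. For the second, orthonormalize the columns in their order of entry. Each new unit vector is determined by the inner products of $\varepsilon$ with the earlier ones, and is orthogonal to those vectors. Its own inner product with $\varepsilon$ is therefore conditionally $N(0,\sigma^2)$. Padding with independent normals after stopping shows that $\|P_B\varepsilon\|^2/\sigma^2$ is stochastically dominated by $\chi_N^2$. Finally, $\Pr(\chi_N^2>2N+3t)\le e^{-t}$ (Laurent and Massart, 2000).

Put $\Delta=\omega+\|P_B\varepsilon\|$. Lemma 5 applies to $X_B$ with $D\le C\Delta$. We have $\nu^2N\le\lambda^2N_0/\ell^2$, $\nu^2t\le\lambda^2$ and $\ell^2\le Cs$. Hence, in both cases,

$$\Delta^2/\lambda^2\le CN_0/\ell^2\le Cs .\tag{9}$$

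**Step 3: consistency of the arrays.** By (8), an outside variable that is not exposed satisfies $|x_j^T(y-Xz^{k,i})|<\lambda$. If it were included, the proximal step would leave it at zero, and its weight would remain $\lambda$. By induction on $(k,i)$, taking limits at $i=\infty$, enlarging a set does not change its array up to and including the first exposure.

Let $G=X_B^TX_B-I$, so that $\|G\|\le\delta$. It follows that each added variable $j$ has a pair $(k,i)$ in the final array with $z_j^{k,i}=b_j^*=0$ and $|(G(b^*-z^{k,i}))_j|\ge\lambda/2$. Hence

$$|(G(b^*-b^k))_j|\ge\lambda/4\qquad\text{or}\qquad|(G(b^k-z^{k,i}))_j|\ge\lambda/4 .\tag{10}$$

**Step 4: counting.** By (7), Lemma 5 and (9), the number of variables satisfying the second alternative in (10) is at most

$$C\lambda^{-2}\sum_{k\ge0}\|b^k-b^{k-1}\|^2\le Cs .$$

For the first alternative, put $v^k=G(b^*-b^k)$. In Case I, Lemma 5 and (9) bound the lengths and the variation of this sequence by $C\delta\lambda\sqrt s$. Lemma 6 then gives at most $Cs\ell^2$ variables.

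In Case II, Lemma 5(a) and (c) give

$$\|b^k-b^*\|\le C(q^k\lambda\sqrt s+\Delta).\tag{11}$$

Let $k_0$, possibly infinite, be the first $k$ with $q^k\lambda\sqrt s\le\Delta$. The times $k<k_0$ contribute at most $C\sum_kq^{2k}s\le Cs$ variables. At time $k_0$ we have $\|w_S^{k_0}\|\le C\Delta$. Apply Lemma 5 to the run started there. It bounds the lengths and the variation of the remaining $v^k$ by $C\delta\Delta$. By Lemma 6 and (9), these times contribute at most $C\ell^2\Delta^2/\lambda^2\le CN_0$ variables.

In both cases $|B|\le C_2N_0$, with $C_2$ independent of $C_1$. Choose $C_1>C_2$. Then $|B|<N$, so the construction stopped because nothing was exposed.

**Step 5: the full run.** We now have $|x_j^Tr^k|<\lambda$ for all $j\notin B$ and $k<T$. By induction, the restricted iterates satisfy (2) for the full problem. All minimizers of $L_k$ have the same residual, so they all vanish off $B$. As $X_B$ has full column rank, the minimizer is unique.

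In Case I, the error bound follows from Lemma 5(a) and (9). Convergence in Theorem 2 follows from Proposition 1, since $A\subseteq B$. In Case II, the error bound follows from (8), (11) and $\sigma^2N\le2C_1\sigma^2s+\omega^2$. ∎

## Appendix D. The Proof of Theorem 3

If $\tau>\lambda$, take $X=I$, $b^*=0$ and $\varepsilon=\tau\mathbf 1$, and apply Proposition 1. So assume $\tau\le\lambda$, and set

$$c=\frac1{4800K},\qquad\gamma=\frac\delta{100K},\qquad u=\frac\tau4,\qquad d=\Big\lfloor\frac{s-1}2\Big\rfloor .$$

The hypothesis gives $\ell\ge1/c$. Hence $\delta\log s\ge\ell/2$, $s\ge9$ and $d\ge\sqrt s$. Therefore

$$u\le\lambda/4,\qquad\gamma u\log d\ge3\lambda .\tag{12}$$

**Step 1: a family of problems.** Let $\mathbf e_j$ be the coordinate vectors. Put $H_j=0$ for $j\le s$, and

$$H_j=\sum_{i=1}^d\frac{\mathbf e_{j-d-1+i}-\mathbf e_{j-d-1-i}}{i}\qquad(j>s).$$

All indices here lie between $1$ and $j-1$. The matrix with columns $H_j$, $j>s$, is a submatrix of a convolution operator whose symbol has modulus $2|\sum_{i\le d}\sin(i\vartheta)/i|$. These sine sums are bounded in absolute value by $\int_0^\pi(\sin x)/x\,dx<2$ (Gronwall, 1912). So this matrix has norm at most $4$.

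For $a\in[-1,1]^p$, write $a_j^\pm=\max(\pm a_j,0)$ and define

$$x_j=\frac{\mathbf e_j+\gamma a_j^+H_j}{\|\mathbf e_j+\gamma a_j^+H_j\|},\qquad b_j^*=\lambda a_j^+\,1_{\{j\le s\}},\qquad\varepsilon=u\mathbf 1 .$$

The denominators lie in $[1,1+4\gamma]$, so $\|X-I\|\le8\gamma\le0.08$. This implies $\mathrm{SRC}(p,\delta)$. The entries of $H_j$ sum to zero, so $\|X^T\varepsilon\|_\infty\le u$. Moreover, $u\le y_j\le\lambda+u$, and $x_1,\dots,x_i$ span the same space as $\mathbf e_1,\dots,\mathbf e_i$.

For now we start (1) from the modified weights

$$w_j^0=\lambda+\Lambda a_j^-,\qquad\Lambda=(\lambda+u)\sqrt p\ge\|y\| .$$

**Step 2: a fixed point.** Let $0<\xi<\lambda$ be small. Constants in $O(\cdot)$ below depend only on $p$ and $\lambda$. Choose an integer $N$ with

$$N\psi(\xi)>p\log\big((\lambda+\Lambda)/\xi\big),\tag{13}$$

and put $F_j(a)=w_j^{jN}-\xi$. Thus $F_j=0$ means that weight $j$ equals $\xi$ at its scheduled time $jN$.

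Since $X$ is invertible, each weighted lasso has a unique solution, which depends continuously on its data. Hence $F$ is continuous. By Brouwer's theorem, the map sending $a$ to the projection of $a+F(a)$ onto $[-1,1]^p$ has a fixed point. Fix such an $a$. Then $F_j>0$ implies $a_j=1$, and $F_j<0$ implies $a_j=-1$.

If $a_j=-1$, then $w_j^0>\|y\|\ge\|r^k\|$ for all $k$. By (2), variable $j$ never enters, so $F_j>0$. Consequently $F_j\ge0$ for every $j$.

**Step 3: quiet times.** Let $0\le i<p$. For $j>i$ we have $w_j^{(i+1)N}\ge\xi$, and so

$$\sum_{k<(i+1)N}\psi(|b_j^k|)\le\log\big((\lambda+\Lambda)/\xi\big).$$

By (13), there is a time $k_i\in[iN,(i+1)N)$ at which $|b_j^{k_i}|\le\xi$ for all $j>i$. Put $k_p=pN$.

Let $\rho_i$ be $y$ with its first $i$ coordinates replaced by zero. We claim that if $F_1=\dots=F_i=0$, then

$$r^{k_i}=\rho_i+O(\xi),\qquad V_{k_i}=\tfrac12\|\rho_i\|^2+O(\xi).\tag{14}$$

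Indeed, $|x_j^Tr^{k_i}|\le w_j^{k_i}\le\xi$ for $j\le i$. Hence the first $i$ coordinates of $r^{k_i}$ are $O(\xi)$. The remaining coordinates of $Xb^{k_i}$ involve only coefficients with $j>i$, so they are $O(\xi)$ as well. Finally, each product $w_j^{k_i}|b_j^{k_i}|$ has one factor at most $\xi$ and the other $O(1)$. This proves (14).

**Step 4: every variable is on schedule.** Suppose that $j$ is the least index with $F_j>0$. Then $a_j=1$ and $w_j^0=\lambda$. By (2) and (14),

$$|x_j^T\rho_i|\le\lambda+O(\xi)\qquad(i<j).\tag{15}$$

If $j\le s$, then $x_j^T\rho_{j-1}=\lambda+u$. If $j>s$, then (12) gives

$$x_j^T(\rho_{j-d-1}-\rho_{j-1})\ge\frac\gamma{1.04}\sum_{i=1}^d\frac{y_{j-d-1+i}}i\ge\frac{\gamma u\log d}{1.04}>2.8\lambda .$$

For small $\xi$, both contradict (15). Hence $F=0$, and (14) holds for all $0\le i\le p$.

**Step 5: the initial weights equal $\lambda$.** Suppose that $a_j\le0$, so that $x_j=\mathbf e_j$ and $y_j=u$. We show that variable $j$ cannot enter by time $pN$.

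For $k\le k_0$, use (3), (14) and $V_k\le\frac12\|y\|^2$ to get $r^k=y+O(\sqrt\xi)$. For $k_i\le k\le k_{i+1}$, add two instances of (3) and use (14):

$$\|r^k-\rho_i\|^2+\|r^k-\rho_{i+1}\|^2\le y_{i+1}^2+O(\xi).$$

Since $\|\rho_i-\rho_{i+1}\|=y_{i+1}$, the parallelogram law places $r^k$ within $y_{i+1}/2+O(\sqrt\xi)$ of $(\rho_i+\rho_{i+1})/2$. The $j$th coordinate of this midpoint lies in $[0,u]$. So, for small $\xi$ and all $k\le pN$,

$$|x_j^Tr^k|\le u+\frac{\lambda+u}2+O(\sqrt\xi)\le\frac78\lambda+O(\sqrt\xi)<\lambda .$$

By induction, $b_j^k=0$ and $w_j^k=w_j^0$ throughout this period. This contradicts $F_j=0$. Thus every $a_j$ is positive, and our run is the CM algorithm started from $(\lambda,\dots,\lambda)$.

**Step 6: the limit.** For $k\ge pN$, all weights are at most $\xi$, so $\|X^Tr^k\|_\infty\le\xi$. The limit $\hat b$ exists by Proposition 1, and $\hat b=X^{-1}y+O(\xi)$. Taking $\xi$ small proves (a). It also proves (b), because

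$$\|X^{-1}y-b^*\|=\|X^{-1}\varepsilon\|\ge u\sqrt p/1.08>\tau\sqrt p/5 .$$

For (c), note that $\lambda\le\ell u$. Hence $p\ge s\ell^2$ gives $\|y\|\le\lambda\sqrt s+u\sqrt p\le2u\sqrt p$. As $\|X^{-1}-I\|<0.09$, we get $\|\hat b-y\|\le u\sqrt p/5$ for small $\xi$. Every $y_j$ is at least $u$, so at most $p/25$ entries of $\hat b$ vanish. ∎
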